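# Evaluating Energy-Constrained Spatial Queues under Sparse Demand: Tractable with Four Battery Levels, PSPACE-Complete with Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fleets of electric service vehicles (ESVs) are planned with fast approximations of their steady-state profit. For the energy-constrained hypercube model, Lin et al. (2026) propose a fixed-point approximation and prove a $p$-median upper bound on profit. We determine how much accuracy an efficient method can guarantee. With five battery levels and the lowest recall threshold, it is PSPACE-complete, for every fixed $\varepsilon<1/2$, to tell whether the true profit of a given zone is at least $1-\varepsilon$ times the $p$-median bound or at most $\varepsilon$ times that bound. This holds for identical vehicles, nearest-base dispatch in a general metric, polynomially bounded arrival rates, and demand so sparse that the whole fleet is almost always idle. Thus, unless NP = PSPACE, no mixed-integer linear program built in polynomial time approximates zone profit within a constant factor. We also construct five-level systems that take a time exponential in a power of the fleet size to forget their initial state. With at most four levels, in contrast, a polynomial-time simulation estimates profit under sparse demand and nearest-base dispatch to within any fixed fraction of the bound. Residual energy is therefore a source of intractability even in the absence of congestion.

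## 1. Introduction

Mobile chargers, inspection drones and cleaning robots spend stored energy on every job. An idle vehicle may have to decline a large request, which then passes to another vehicle and drains that vehicle's battery. The batteries in a service zone are therefore coupled even when no vehicle is busy.

Lin et al. (2026) capture this coupling in an energy-constrained hypercube model. They approximate its steady state by the Energy-Hypercube Iteration and design zones by Branch-Price-and-Evaluation, whose pricing step optimizes an upper-bounding surrogate written as a mixed-integer linear program (MILP). Their $p$-median surrogate is provably valid, but it ignores batteries and can be loose. The accuracy of their iteration and of their tighter uniform-acceptance surrogate is supported by experiments only.

It is natural to seek an error bound for the iteration, or a MILP surrogate that is both valid and tight. Sparse demand looks like the easiest place to start, because queueing effects vanish there. We show that neither goal can be met in general even in this regime, under standard complexity assumptions. We also find the smallest battery capacity at which the obstruction appears.

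**Contributions.** Our results concern sparse demand, nearest-base dispatch in a finite metric, and arrival rates that are positive integers written in unary. Let $E$ be the number of battery levels and $\theta$ the recall threshold.

- *A complexity lower bound.* For $(E,\theta)=(5,1)$, and more generally whenever $4\theta<E\le5\theta$, it is PSPACE-complete to decide whether a zone earns almost all or almost none of its $p$-median bound (Theorem 2).
- *Tractability below five levels.* For $E\le4$ and every threshold, the battery dynamics of $N$ units mix in time $O(N^2)$. Profit can then be estimated to any fixed fraction of the bound in randomized polynomial time (Theorem 1).
- *Limits on surrogates and simulation.* The lower bound excludes constant-factor MILP surrogates unless NP = PSPACE (Corollary 1), which NP-hardness alone would not do. Without any complexity assumption, simulation can require a warm-up of length $\exp(N^{\Omega(1)})$ (Theorem 3).

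Section 2 reviews related work. Section 3 defines the model and states the main results. Section 4 develops the reduction, Section 5 draws implications for zone design, and Section 6 concludes. Notation and proofs are collected in the E-Companion.

## 2. Literature Review

### 2.1 Performance Evaluation of Spatial and Energy-Constrained Queues

The hypercube model of Larson (1974) describes distinguishable servers dispatched by preference lists. Larson (1975) and Jarvis (1985) replace its exponentially many balance equations by small fixed-point systems. Hua et al. (2026) give a geometrically convergent exact method on the full state space and point out that the approximations have few guarantees. Kulikov et al. (2026) obtain a product form for an Erlang loss system whose servers recharge with a fixed probability after each job. In their model, every available server can take every job.

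The closest work to ours is Lin et al. (2026), where feasibility depends on residual energy. They prove, under an invariance assumption, that their iteration has a fixed point. We study the stochastic system that the iteration approximates.

### 2.2 Computational Complexity of Steady-State Analysis

Louth et al. (1994) show that blocking probabilities in loss networks are #P-complete to compute and hard to approximate unless RP = NP. Their calls seize several resources at once. Papadimitriou and Tsitsiklis (1999) prove intractability of optimal queueing control, and Gamarnik (2007) proves undecidability results for stationary laws on infinite state spaces. Bhatnagar et al. (2011) prove PSPACE-completeness of convergence testing for general succinctly described Markov chains. Braverman et al. (2015) give tight space bounds for invariant measures of noisy maps. Metastability caused by congestion is well known in loss networks (Gibbens et al. 1990).

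Our setting offers much less freedom. There is no controller, each request uses one vehicle, and all vehicles obey the same four-state battery rule. The dynamics are determined by the arrival rates and preference lists alone.

We borrow several classical ideas: redundancy against noise (von Neumann 1956), handshakes in asynchronous circuits (Muller and Bartky 1959), bistability through autocatalysis (Schlögl 1972), and computation by stochastic reactions with separated rates (Soloveichik et al. 2008). Theorem 1 uses a quadratic-potential coupling argument of the kind in Luby et al. (2001). The ingredients specific to batteries are the coupling for four levels and the inverter for five.

## 3. The Energy-Constrained Hypercube System under Sparse Demand

### 3.1 Problem Definition

We consider one zone with fixed stations. It has $J$ demand nodes and $N$ identical units, and unit $i$ has base $b_i$. Battery levels range over $\{1,\dots,E\}$, and $1\le\theta<E$. Requests of *size* $e\in\{1,\dots,E-1\}$ arrive at node $j$ in independent Poisson processes with rates $\lambda_{je}$, whose sum is $\Lambda$.

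A request goes to the first unit in its node's preference list that is idle and has level greater than $e$. It is lost if there is no such unit. The unit travels to the node, serves the request, and loses $e$ levels. If its level is then at most $\theta$, it returns to base and recharges to $E$. Otherwise it waits where it is. This is the convention of the transition matrix in Lin et al. (2026). Travel, service and recharging times are deterministic, and $\tau$ denotes the longest possible busy spell, including any return and recharge.

Serving a type-$(j,e)$ request with unit $i$ earns $r_{ije}\ge0$. Let $r$ be the true long-run profit rate. The $p$-median bound is
$$r\le\hat r:=\sum_{j,e}\lambda_{je}\max_i r_{ije}.$$

An instance with rational data is called **sparse** if it satisfies three conditions.

1. Every $\lambda_{je}$ is a positive integer, written in unary.
2. The nodes form a metric space, the bases are distinct nodes, and travel times are proportional to distance. Each node ranks all units by the distance to their bases.
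3. $\tau\le(NΛ)^{-3}$.

Condition 1 prevents hardness from being hidden in exponentially small rates. By Condition 3, the probability that any unit is busy is at most $\Lambda\tau\le N^{-3}\Lambda^{-2}$.

**Lemma 1.** *A sparse instance has a unique steady state, and its long-run averages converge almost surely from every initial state. For fixed $E$ and $\varepsilon>0$, a randomized algorithm estimates $r$ within $\varepsilon\hat r$, with probability at least $2/3$, in polynomial space. Its running time is $\exp(\mathrm{poly}(N\Lambda))$ times a polynomial in the input length.*

The *charge* of a unit is its level minus one. For a busy unit, we use the level it will have when it next becomes idle. An idle unit thus accepts a request exactly when its charge is at least the size. Setting all durations to zero turns the vector of charges into a continuous-time Markov chain $c(t)$, the *battery chain*. Let $\Phi(c)\in[0,\hat r]$ be the instantaneous profit rate when all units are idle with charges $c$.

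### 3.2 Four Levels versus Five

**Theorem 1 (Four levels).** *Consider a sparse instance with $E\le4$ and any $\theta$. Two copies of its battery chain can be coupled, from any initial states, so that they meet in expected time at most $4N^2$. For every initial state and integer $n\ge1$,*
$$\bigl|\,r-\mathbb E\,\Phi(c(8nN^2))\bigr|\le\bigl(2^{-n}+10nN^2\Lambda^2\tau\bigr)\hat r .$$
*For every fixed $\varepsilon>0$, $r$ can be estimated within $\varepsilon\hat r$ in randomized polynomial time.*

**Theorem 2 (Five levels).** *Fix $\varepsilon\in(0,1/2)$ and integers $E,\theta$ with $4\theta<E\le5\theta$, for example $(E,\theta)=(5,1)$. On sparse instances with profits $r_{ije}=2-\mathrm{dist}(b_i,j)\ge0$, it is PSPACE-complete to distinguish*
$$r\ge(1-\varepsilon)\hat r\qquad\text{from}\qquad r\le\varepsilon\hat r .$$

These profits have the revenue-minus-travel-cost form used by Lin et al. (2026). Each capacity in their experiments ($E=10,14,18,22,28$) admits a threshold covered by Theorem 2.

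## 4. Computing with Residual Energy

We describe the reduction for $(E,\theta)=(5,1)$. A request changes the charge of an idle unit as follows, where a dash means that the unit declines it.

| Size | Charge 1 | Charge 2 | Charge 3 | Charge 4 |
|---|---|---|---|---|
| 1 | 4 | 1 | 2 | 3 |
| 2 | – | 4 | 1 | 2 |
| 3 | – | – | 4 | 1 |
| 4 | – | – | – | 4 |

A unit with even charge absorbs any number of size-2 requests. A unit with odd charge accepts at most one and then passes all the others on. Parity is therefore a bit that size-2 requests can read without erasing it. Size-3 requests write to this bit, size-1 requests flip it, and size-4 requests change nothing.

### 4.1 Followers and Inverters

A *stream* is a Poisson source with a size, a rate and a *route*, which is a sequence of distinct units. Each of its requests goes to the first unit on the route that accepts it.

A *sensor* is a fixed finite collection of units and streams with rational rates and zero durations. Every unit has its own size-1 stream, so the charges form an irreducible chain. One size-2 stream is the *input*, which may be on or off, and one unit is the *output*. Let $q_{\rm on}$ and $q_{\rm off}$ be the stationary probabilities that the output has charge at most 2, so that it would decline a size-3 request.

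**Lemma 2.** *There is a sensor with $q_{\rm on}>q_{\rm off}$, called the follower, and a sensor with $q_{\rm on}<q_{\rm off}$, called the inverter.*

In the inverter, additional demand makes a unit more available. The reason is that charge 1 is only one small request away from a recharge, whereas charge 2 is two away. Suitably correlated demand clears away the less useful state.

### 4.2 Realizing Spin Systems

A *spin system* has a finite set $V$ of bits and states $\sigma\in\{0,1\}^V$. An *atom* is a statement "$\sigma_v=1$ for all $v\in A$", where $\emptyset\ne A\subseteq V$. A *literal* is an atom or its negation. A *rule* has a target bit, a weight $\omega>0$, and a condition that is a conjunction of at most $d$ literals. We call $d$ the *width*. Bit $v$ flips at rate
$$a_v(\sigma)=\alpha_v+(1-\sigma_v)D_v(\sigma),$$
where $\alpha_v>0$ and the *drive* $D_v(\sigma)$ is the total weight of the rules with target $v$ whose conditions hold. All parameters are rational. The system has *size* at most $S$ if $S$ bounds $|V|$, the number of rules, all $\alpha_v$ and $\omega$, and a common denominator of these numbers.

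An *$\eta$-perturbation* is a jump process $\sigma(t)$, adapted to some filtration, in which one bit flips at a time and bit $v$ flips with an intensity within $\eta$ of $a_v(\sigma(t-))$. It need not be Markovian. Given a nonempty output set $O\subseteq V$, let $K(\sigma)$ count the zeros in $O$. The *output values* of a perturbation are the limit points, as $t\to\infty$, of
$$\frac1t\int_0^t\mathbb E\bigl[1-2^{-K(\sigma(u))}\bigr]\,du .$$

**Proposition 1.** *Fix $d$, $\varepsilon>0$ and $(E,\theta)$ with $4\theta<E\le5\theta$. Given a spin system of width $d$ and size $S$, an output set, and an integer $1/\eta$, one can construct a sparse instance with profits $2-\mathrm{dist}(b_i,j)\ge0$ in time polynomial in $S$ and $1/\eta$. For this instance, there is an $\eta$-perturbation whose output values all lie within $\varepsilon$ of $r/\hat r$.*

Each bit is the parity of one unit. Each rule is a size-3 stream that must pass a series of sensors before it reaches its target.

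### 4.3 Reliable Computation in Steady State

Every bit is corrupted within polynomial time, while a polynomial-space computation may take exponential time. Moreover, a steady state has no initial condition. We therefore need a computation that tolerates noise and recovers from every state.

A *latch network* consists of Boolean variables called latches. Each latch $g$ has two circuits, $\mathrm{set}_g$ and $\mathrm{reset}_g$, which read only the other latches and are never both true. The latch is *excited* if it is 0 and $\mathrm{set}_g$ holds, or if it is 1 and $\mathrm{reset}_g$ holds. A *turn* of $g$ changes no other latch and may change $g$ only if $g$ is excited. In a *full* turn, an excited latch must change. A *round* is a block of consecutive turns containing a full turn of every latch.

**Lemma 3.** *Fix a language $\mathcal L\in\mathrm{PSPACE}$. From an input word, one can construct in polynomial time a network of at least two latches, a latch $g^*$, and a polynomially bounded integer $q$ with the following property. From any initial assignment, after $2^{q+4}$ rounds, $g^*$ equals 0 if the word is in $\mathcal L$ and 1 otherwise, and it is never excited again.*

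We store each latch in a large bistable pool of bits. A latch takes a turn when a separate group of undriven bits happens to be all ones. These events are so rare that turns almost never overlap.

**Proposition 2.** *Fix $\mathcal L\in\mathrm{PSPACE}$ and $\varepsilon\in(0,1)$. From an input word, one can construct in polynomial time a spin system of constant width and polynomial size, an output set, and a polynomially bounded integer $1/\eta$. Every output value of every $\eta$-perturbation is at least $1-\varepsilon$ if the word is in $\mathcal L$, and at most $\varepsilon$ otherwise.*

Together, Propositions 1 and 2 give the hardness in Theorem 2.

## 5. Implications for Service-Zone Design

### 5.1 Why Tight Surrogates Cannot Be Guaranteed

**Corollary 1.** *Consider sparse instances with fixed $4\theta<E\le5\theta$. Call an estimate of $r$ informative if it is always within some fixed factor of $r$, or always within $(1/2-\varepsilon)\hat r$ of $r$ for some fixed $\varepsilon>0$. No informative estimate can be*

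1. *computed in polynomial time, unless* P = PSPACE;
2. *the optimal value of a MILP constructed in polynomial time, unless* NP = PSPACE;
3. *computed in polynomial time with calls to a MILP solver, unless* $\mathrm P^{\mathrm{NP}}$ = PSPACE.

The estimate $\hat r/2$ always has error at most $\hat r/2$, so the additive constant is optimal. Part 1 covers every polynomial-time implementation or refinement of the Energy-Hypercube Iteration. Part 2 covers every replacement for the $p$-median surrogate whose value on a fixed zone is given by such a MILP.

This does not contradict the optimality theorem of Lin et al. (2026), which concerns the coefficients returned by their iteration. It limits what can be guaranteed about the relation between those coefficients and true profit.

### 5.2 When Simulation Can Be Trusted

Simulation is the usual benchmark for hypercube approximations. Theorem 1 justifies a polynomial warm-up on sparse instances with at most four levels. No such guarantee holds with five.

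**Theorem 3 (Slow convergence).** *Fix $4\theta<E\le5\theta$. There are a constant $\gamma_0>0$ and sparse instances with $N\to\infty$ and $\Lambda\le N^{O(1)}$ that have the following property. For two suitable initial states, the laws of the system at time $t$ are at total variation distance $1-o(1)$, uniformly over $t\le\exp(N^{\gamma_0})$.*

## 6. Conclusion

Battery-dependent dispatch can carry out any polynomial-space computation in a fleet that is almost always idle. Five battery levels suffice for this, while sparse systems with four levels can be evaluated efficiently by simulation. Accuracy guarantees for energy-aware planning must therefore rest on more than light load, identical vehicles and a bounded number of levels.

These are worst-case results. The instances are very large, their metric is not required to be planar, and the mix of request sizes varies strongly between nodes. They do not show that existing methods are inaccurate on typical urban data. Planar instances, a common size distribution across nodes, and the remaining pairs $(E,\theta)$ are left open.

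## References

Bhatnagar, N., A. Bogdanov, E. Mossel. 2011. The computational complexity of estimating MCMC convergence time. *APPROX-RANDOM 2011*. arXiv:1007.0089.

Braverman, M., C. Rojas, J. Schneider. 2015. Tight space-noise tradeoffs in computing the ergodic measure. arXiv:1508.05372.

Brémaud, P. 1981. *Point Processes and Queues: Martingale Dynamics*. Springer.

Gamarnik, D. 2007. On the undecidability of computing stationary distributions and large deviation rates for constrained random walks. *Mathematics of Operations Research* 32(2).

Gibbens, R. J., P. J. Hunt, F. P. Kelly. 1990. Bistability in communication networks. In *Disorder in Physical Systems*. Oxford University Press.

Hua, C., J. Luo, A. J. Swersey, Y. Wen. 2026. A geometrically convergent solution to spatial hypercube queueing models. arXiv:2603.03019.

Jarvis, J. P. 1985. Approximating the equilibrium behavior of multi-server loss systems. *Management Science* 31(2).

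Kulikov, E., E. Fuentes-Quezada, J. Pender. 2026. Erlang loss model with energy constrained servers. arXiv:2609.01559.

Larson, R. C. 1974. A hypercube queuing model for facility location and redistricting in urban emergency services. *Computers & Operations Research* 1(1).

Larson, R. C. 1975. Approximating the performance of urban emergency service systems. *Operations Research* 23(5).

Lin, P., C. Hua, W. Qi, K. Wang. 2026. On-demand service zone design for energy-constrained spatial queueing systems. arXiv:2606.26765.

Louth, G., M. Mitzenmacher, F. Kelly. 1994. Computational complexity of loss networks. *Theoretical Computer Science* 125, 45–59.

Luby, M., D. Randall, A. Sinclair. 2001. Markov chain algorithms for planar lattice structures. *SIAM Journal on Computing* 31(1).

Muller, D. E., W. S. Bartky. 1959. A theory of asynchronous circuits. *Proceedings of an International Symposium on the Theory of Switching*. Harvard University Press.

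Papadimitriou, C. H., J. N. Tsitsiklis. 1999. The complexity of optimal queuing network control. *Mathematics of Operations Research* 24(2).

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2).

Schlögl, F. 1972. Chemical reaction models for non-equilibrium phase transitions. *Zeitschrift für Physik* 253.

Soloveichik, D., M. Cook, E. Winfree, J. Bruck. 2008. Computation with finite stochastic chemical reaction networks. *Natural Computing* 7(4).

van de Geer, S. 1995. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics* 23(5).

von Neumann, J. 1956. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press.

---

# E-Companion

## EC.1 Notation

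| Symbol | Description |
|---|---|
| $N,J,E,\theta$ | Numbers of units, nodes and battery levels; recall threshold |
| $\Lambda,\tau$ | Total arrival rate; longest busy spell |
| $r,\hat r,\Phi$ | True profit rate; $p$-median bound; profit rate of an idle fleet |
| $\sigma,\alpha_v,D_v,\eta$ | Bit vector; spontaneous flip rate; drive; perturbation bound |
| $O,K$ | Output bits; number of zeros among them |
| $X_h,k$ | Fraction of ones in pool $h$; pool size |
| $Z_g,s$ | Trigger of latch $g$; number of bits in a trigger |
| $\gamma$ | A positive constant that may change between uses |

## EC.2 Proofs

### EC.2.1 Proof of Lemma 1

Each unit heads the list at its own base. From any state, at most $NE$ size-1 requests at the bases, spaced more than $\tau$ apart, therefore lead to the state in which every unit is idle and full at its base. Put $t_1=3NE+1$. With probability at least $e^{-\Lambda t_1}$, the $n$th of these requests arrives in $(3n-1,3n)$ for each $n$, and nothing else arrives in $[0,t_1]$.

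This is a Doeblin condition with a regeneration state. It gives uniqueness, almost sure convergence of averages, and total variation distance at most $(1-e^{-\Lambda t_1})^{\lfloor t/t_1\rfloor}$ from the steady state at time $t$. Because arrivals are Poisson, $r$ is the steady-state mean of the instantaneous profit rate, which lies in $[0,\hat r]$.

It thus suffices to average that rate at a time $t=\exp(\mathrm{poly}(N\Lambda))$ over a constant number of runs. Simulate on a grid of dyadic mesh $h$ with at most one arrival per slot, of type $(j,e)$ with probability $\lambda_{je}h$. This is within total variation $O(\Lambda^2th)$ of the rounded Poisson arrivals.

Rounding changes a dispatch only if the gap between two arrivals is within $h$ of one of the at most $NJ^2E^2$ possible lengths of a busy spell. The same holds for the observation at time $t$, viewed as one more arrival. These events have probability at most $th\cdot\mathrm{poly}(N\Lambda)$, since $J\le\Lambda$. Hence $h=\exp(-\mathrm{poly}(N\Lambda))$ suffices, and the state and clock fit in polynomial space. ∎

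### EC.2.2 Proof of Theorem 1

**Step 1. The coupling.** Size-1 requests always go to the head of their list, so each unit receives them at a constant rate of at least 1. Give the two copies the same requests, with one exception: at a unit where the copies disagree, their size-1 requests are independent.

Let $(E,\theta)=(4,1)$, and relabel the charges $1,3,2$ as $z=0,1,2$. A size-1 request adds 1 to $z$ modulo 3. A size-2 request subtracts 1 at the first listed unit with $z>0$. A size-3 request changes nothing. Put $Y=\sum_i|z_i-z_i'|\le2N$.

A size-2 request cannot increase $Y$. Indeed, consider the first listed unit that accepts it in either copy. If that unit accepts in both, $Y$ is unchanged. Otherwise the unit has $z=0$ in the other copy, so its discrepancy falls by 1, and at most one later discrepancy rises by 1.

At a disagreeing unit, the two size-1 moves have equal rates and change $Y$ as follows.

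| Values | Changes in $Y$ |
|---|---|
| $\{0,1\}$ | $-1,\ +1$ |
| $\{1,2\}$ | $-1,\ 0$ |
| $\{0,2\}$ | $-1,\ -2$ |

So $Y$ has nonpositive drift, and while $Y>0$ it jumps at rate at least 1.

For $(E,\theta)=(3,1)$ or $(4,2)$ there are two possible charges. Size $E-1$ changes nothing, smaller sizes go to the head of the list, and size 1 swaps the two charges. The number $Y$ of disagreeing units then has the same two properties. In the remaining cases there is only one possible charge.

Let $\psi(Y)=Y(4N-Y)\in[0,4N^2]$. A jump $\Delta$ changes $\psi$ by $(4N-2Y)\Delta-\Delta^2$, so $\psi(Y)$ has drift at most $-1$ while $Y>0$. Optional stopping bounds the expected meeting time by $4N^2$. By Markov's inequality and restarting, the copies have met by $t=8nN^2$ with probability at least $1-2^{-n}$.

**Step 2. Positive durations.** Start the true system in steady state, and run a battery chain from the same charges with the same arrivals. Suppose that no request arrives in $[0,\tau]\cup[t-\tau,t]$ and that no two arrivals in $[0,t]$ are within $\tau$ of each other. Then at time $t$ the charges agree and all units are idle. This fails with probability at most $(\Lambda t+2)\Lambda\tau\le10nN^2\Lambda^2\tau$. Together with Step 1, this proves the inequality.

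**Step 3. The algorithm.** Fix $n$ with $2^{-n}\le\varepsilon/3$. If $10n/(N\Lambda)\le\varepsilon/3$, average $\Phi(c(t))$ over $O(\varepsilon^{-2})$ runs, each with $\Lambda t$ expected requests. Otherwise $N\Lambda$ is bounded by a constant, and Lemma 1 applies. ∎

### EC.2.3 Proof of Lemma 2

**The follower.** Take one unit whose size-1 stream and input both have rate 1. With the input off, its charge is uniform. With the input on, the stationary law of charges $1,2,3,4$ is $(5,3,2,4)/14$. Hence $q_{\rm off}=1/2$ and $q_{\rm on}=4/7$.

**An averaging fact.** We use the following standard observation twice. Let $MQ_1+Q_2$ be irreducible generators on a finite set, with stationary laws $\pi_M$, and let $\Pi=\lim_{t\to\infty}e^{tQ_1}$. Since $Q_1\Pi=0$, every limit point $\pi$ of $\pi_M$ as $M\to\infty$ satisfies $\pi Q_1=0$ and $\pi Q_2\Pi=0$.

Thus $\pi$ is a mixture of the stationary laws on the closed classes of $Q_1$. Its weights are stationary for the *reduced chain*, which makes a $Q_2$-transition from the law of a class and then follows $Q_1$ into a closed class. If the reduced chain is irreducible, this determines the limit.

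**The inverter.** Take units $u,w,u_1,\dots,u_n$, with output $u$, and the following streams.

| Size | Route | Rate |
|---|---|---|
| 1 | $(u)$ and $(w)$ | 1 each |
| 1 | $(u_i)$, for each $i$ | $M$ |
| 2 | $(w,u_i)$, for each $i$ | $M$ |
| 3 | $(u_1,\dots,u_n,u)$ | $\beta(7/4)^n$ |
| 2 (input) | $(w,u)$ | $\beta$ |

First let $M\to\infty$. The closed classes of the fast part are indexed by the parity of $w$ and the charge of $u$. In an odd class, $w$ has charge 1, and the $u_i$ are independent followers with input on. In an even class, they are independent followers with input off.

In the reduced chain, the parity of $w$ flips at rate 1 and $u$ receives size 1 at rate 1. Size 3 reaches $u$ at rate $\beta$ when $w$ is odd, and at rate $\beta(7/8)^n$ when $w$ is even. The input, if on, reaches $u$ exactly when $w$ is odd.

Next let $n\to\infty$. The rate $\beta(7/8)^n$ vanishes. The limiting eight-state chain is irreducible, so the stationary laws converge.

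Finally let $\beta\to\infty$. When $w$ is odd, the fast transitions take every charge of $u$ to 1, except that charge 2 stays put if the input is off. Write $\mathsf e_c$ and $\mathsf o_c$ for the states with $w$ even or odd and $u$ at charge $c$. The reduced chain has the following transitions, each at rate 1:

- $\mathsf e_1\to\mathsf e_4\to\mathsf e_3\to\mathsf e_2\to\mathsf e_1$;
- $\mathsf o_1\to\mathsf e_1$, and $\mathsf e_c\to\mathsf o_1$ for $c=1,3,4$;
- with the input on, $\mathsf e_2\to\mathsf o_1$;
- with the input off, $\mathsf e_2\to\mathsf o_2$, $\mathsf o_2\to\mathsf e_2$ and $\mathsf o_2\to\mathsf o_1$.

Substitution in the balance equations verifies these stationary weights.

| Input | $\mathsf e_1$ | $\mathsf e_2$ | $\mathsf e_3$ | $\mathsf e_4$ | $\mathsf o_1$ | $\mathsf o_2$ | Total |
|---|---|---|---|---|---|---|---|
| on | 8 | 1 | 2 | 4 | 15 | – | 30 |
| off | 12 | 2 | 3 | 6 | 22 | 1 | 46 |

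The iterated limits of $q_{\rm on}$ and $q_{\rm off}$ are therefore $4/5$ and $37/46>4/5$. Choosing sufficiently large integers $\beta$, then $n$, then $M$ gives an inverter. ∎

### EC.2.4 Proof of Proposition 1

Suppose $4\theta<E\le5\theta$. Under requests of sizes $\theta,2\theta,3\theta,4\theta$, the quantity $\lfloor c/\theta\rfloor\in\{1,2,3,4\}$ follows the table in Section 4. We call this quantity the charge and measure stream sizes in multiples of $\theta$. Requests of other sizes occur only as the strays defined below.

**Step 1. Units and streams.** Create a *bit unit* for each $v\in V$, and let $\sigma_v=1$ when its charge is odd.

For each literal of each rule, create $m$ fresh sensors with all rates multiplied by $\Gamma_1$. Use followers for an atom and inverters for a negated atom. Prefix each sensor's input route with the bit units of the atom. Let $q^+$ and $q^-$ be the larger and smaller of the sensor's two probabilities, and let $\varrho<1$ bound $q^-/q^+$ for both sensor types.

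Create also $n_0$ *sink units*, and add the following streams.

| Stream | Size | Route | Rate |
|---|---|---|---|
| Flip, for each bit $v$ | 1 | $(v)$ | $\alpha_v$ |
| Write, for each rule | 3 | the outputs of its sensors, then its target | $2\omega/\prod q^+$ |
| Read, for each bit $v$ | 2 | $(v)$ | $\Gamma_1$ |
| Refresh, for each sink unit | 1 | that unit | $\Gamma_2$ |
| Probe | 4 | the units of $O$ | $\Gamma_3$ |

The product runs over all sensors of the rule. Append the sink units to every route of size 2 or 3, including those inside sensors. Call the flip and write streams *slow*, and let $\Lambda_s$ be their total rate.

**Step 2. Geometry and parameters.** Give each unit a base node and each stream a node of its own. Any symmetric assignment of distances in $[1,2]$ to distinct nodes is a metric. We can therefore make the preference list of each stream's node begin with its route. At the probe node, place the bases of $O$ at distances in $[1,1+\delta]$ and all other bases at distances in $[2-\delta,2]$. To make all arrival rates positive, add *stray* requests of every type $(j,e)$ at rate $\lambda_0$.

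Choose the least $m\ge1$ with $S^2\varrho^m\le\eta/2$. Since $d$ is fixed and $m$ is logarithmic, $\Lambda_s$ is polynomial. Next choose an inverse-polynomial $\delta\le\eta/(6\Lambda_s)$ that is also sufficiently small relative to $\varepsilon$.

The parameters $\Gamma_1,n_0,\Gamma_2,1/\lambda_0,\Gamma_3$ are polynomially bounded integers, chosen below in this order. All rates then have a polynomially bounded common denominator, so a change of time unit makes them integers. Last, we choose positive travel speeds and service and recharging times that make $\tau$ small enough for sparsity and for the bounds below.

**Step 3. Epochs.** A *fault* is any of the following:

- a stray request;
- an arrival within $\tau$ of the preceding arrival;
- a stream request of size 2 or 3 that no unit on its route accepts.

Starting at the first arrival, divide time into *epochs*, each ending at the next slow request or fault. A request that is not a fault finds all units idle. If it is not slow either, it preserves every bit: sizes 2 and 4 preserve parity, and the other routes contain no bit unit. Thus an epoch changes at most one bit, and only at its end.

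Condition on the entire history at the start of an epoch, with bits $\sigma$, and measure time from there. Let $T\sim\mathrm{Exp}(\Lambda_s)$ be the time to the next slow request. Define the *ideal evolution* of the bit and sensor units by running only the read and sensor streams, with zero durations. It is independent of $T$ and of the type of the slow request. It agrees with the true charges until the epoch ends.

**Step 4. The ideal evolution equilibrates.** Put $t_0=\delta/(2\Lambda_s)$. Except with probability $Se^{-\Gamma_1t_0}$, every odd bit unit has charge 1 from time $t_0$ on. After that, an input request reaches its sensor exactly when its atom holds. The sensors then evolve as independent copies of fixed irreducible chains, accelerated by $\Gamma_1$.

An even bit unit alternates between charges 2 and 4. Its number of read requests after $t_0$ is independent of all other streams, and the parity of this number becomes uniform exponentially fast.

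Let $\mu_\sigma$ be the product law in which odd bit units have charge 1, even bit units are uniform on $\{2,4\}$, and each sensor is stationary for its input. At every $t\ge2t_0$, the ideal law is within total variation $O(Sdm)e^{-\gamma\Gamma_1t_0}$ of $\mu_\sigma$. Choose $\Gamma_1$ to make this at most $\delta$. Since $\mathbb P(T<2t_0)\le\delta$, the ideal law at time $T$ is within $2\delta$ of $\mu_\sigma$.

**Step 5. Faults are unlikely.** Let $\Lambda_{23}$ be the total rate of the streams of sizes 2 and 3. By Markov's inequality, at most $n_1=\lceil4\Lambda_{23}/(\delta\Lambda_s)\rceil$ of their requests arrive by time $T$, except with probability $\delta/4$.

In the gap $G\sim\mathrm{Exp}(\Lambda_{23})$ preceding one of these requests, and in the absence of faults, the sink charges change only through their refresh streams. A Poisson variable of mean $x$ is within total variation $2e^{-x}$ of uniform modulo 4. A sink unit with charge 3 or 4 accepts the request. Hence the probability that the first fault is the rejection of this request by its whole route is at most
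$$2^{-n_0}+2n_0\,\mathbb E e^{-\Gamma_2G}\le2^{-n_0}+2n_0\Lambda_{23}/\Gamma_2 .$$
Choose $n_0$ and $\Gamma_2$ to make this at most $\delta/(4n_1)$.

By time $T$, the expected number of strays is at most $JE\lambda_0/\Lambda_s$, and the expected number of interarrival gaps of length at most $\tau$ is at most $\Lambda^2\tau/\Lambda_s$. Make each at most $\delta/4$. A fault then occurs at or before $T$ with probability at most $\delta$, whatever the history.

**Step 6. Flip intensities.** Under $\mu_\sigma$, a flip request always flips its bit. A write request passes each sensor with probability $q^+$ if the corresponding literal is true, and $q^-$ if it is false. On reaching its target, it never changes an odd unit, and it makes an even unit odd with probability $1/2$.

The effective rate of a rule with target $v$ is therefore $(1-\sigma_v)\omega$ if its condition holds, and at most $\omega\varrho^m$ otherwise. Steps 4 and 5 give
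$$\bigl|\Lambda_s\,\mathbb P(\text{the epoch flips }v\mid\text{history})-a_v(\sigma)\bigr|\le S^2\varrho^m+3\delta\Lambda_s\le\eta .$$
Let $P(t)$ be an independent Poisson process of rate $\Lambda_s$. The bit vector after $P(t)$ epochs is then an $\eta$-perturbation.

**Step 7. Profit.** Let $p_O$ be the long-run fraction of time in which some unit of $O$ has charge 4. A probe earns between $1-\delta$ and 1 if a unit of $O$ serves it, and at most $\delta$ otherwise. Choose $\Gamma_3$ so that all other requests together contribute at most $\delta\Gamma_3$ to $\hat r$. Some unit is busy for at most a fraction $\Lambda\tau\le\delta$ of the time. Hence $r/\hat r=p_O+O(\delta)$.

Let $T'\le T$ be the length of an epoch, and let $T''$ be the time within it during which some unit of $O$ has charge 4. Memorylessness and Step 5 give $\mathbb E[T-T']\le\delta/\Lambda_s$. The expected time that the ideal evolution spends in a set before $T$ is $1/\Lambda_s$ times the probability that it lies in that set at $T$. Conditionally on the history, Step 4 therefore yields
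$$|\Lambda_s\mathbb ET'-1|\le\delta,\qquad\bigl|\Lambda_s\mathbb ET''-(1-2^{-K(\sigma)})\bigr|\le3\delta .$$

Both variables have bounded conditional second moments. By the strong law for martingale differences, almost surely every limit point of the average of $1-2^{-K}$ over epochs is $p_O+O(\delta)$. The same holds after the Poisson time change and, by Fatou's lemma, after taking expectations. The implied constants are absolute, so a small enough $\delta$ completes the proof. ∎

### EC.2.5 Proof of Lemma 3

Take a deterministic polynomial-space machine for $\mathcal L$ that halts within $2^q-1$ steps, with $q\ge1$, and then stays in its halting configuration. Extend its transition map to all bit strings of the appropriate length.

Define a map $F$ on triples (configuration, $q$-bit counter, answer bit). It always increments the counter modulo $2^q$. If the counter does not wrap around, $F$ advances the configuration and keeps the answer. If it wraps around, $F$ sets the answer to 0 for an accepting configuration and to 1 otherwise, and it reloads the initial configuration. The map has a polynomial-size circuit and no fixed point. From any string, the answer is correct after $2^{q+1}$ iterations and remains so.

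Use two registers $x,y$ of latches and a phase latch $p$.

| Latch | Set | Reset |
|---|---|---|
| $y_i$ | $\neg p\wedge F_i(x)$ | $\neg p\wedge\neg F_i(x)$ |
| $x_i$ | $p\wedge y_i$ | $p\wedge\neg y_i$ |
| $p$ | $y=F(x)$ | $y=x$ |

The two conditions for $p$ exclude each other because $F$ has no fixed point.

While $p=0$, the register $x$ is frozen, and $y$ moves only toward $F(x)$ and reaches it within one round. While $p=1$, the register $y$ is frozen, and $x$ moves toward $y$ in the same way. So $p$ changes within any two consecutive rounds. At each fall of $p$ we have $x=y$, and between successive falls $x$ is replaced by $F(x)$.

After $2^{q+1}+1$ falls, which take at most $2^{q+4}$ rounds, the answer latches of both registers are correct, and neither can be excited again. Let $g^*$ be the answer latch of $x$. ∎

### EC.2.6 A Lemma on Pools

Put $f(x)=1-2x+24(1-x)x^8$. Then $f(0)>0$, $f(0.6)<-0.03$, $f(0.8)>0.2$ and $f(1)<0$. By Descartes' rule of signs, $f$ has at most three positive roots, so it has exactly one root $x^*$ in $(0.6,0.8)$. Fix rationals $\zeta\in(0,0.05]$ and $\kappa\in(0,1/30]$ such that
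$$f\le-3\kappa\ \text{ on }[0.6-\zeta,\,0.6],\qquad f\ge3\kappa\ \text{ on }[0.8,\,0.8+\zeta],$$
and put $L=2/\kappa$.

A *pool* is a set of $k$ bits with $\alpha_v=1$ and a common drive $D\in[0,24]$. Let $X$ be its fraction of ones. We use the following terms.

| Term | $a=0$ | $a=1$ |
|---|---|---|
| has *value* $a$ | $X\le0.6$ | $X\ge0.8$ |
| is *firm* at $a$ | $X\le0.6-\zeta$ | $X\ge0.8+\zeta$ |
| is *supported* at $a$ | $D\le24X^8+\kappa$ | $D\ge24X^8-\kappa$ |
| is *pushed* to $a$ | $D\le\kappa$ | $D\ge24-\kappa$ |

A pool pushed to $a$ is supported at $a$. A pool is *settled* at $a$ if it has been supported at $a$ ever since some time at which it was firm at $a$.

**Lemma EC.1.** *Let $k\ge2/\zeta$ and $\eta\le\kappa$. In any $\eta$-perturbation, the following hold on $[0,H]$ for a given pool, except with probability $2(H/L+1)e^{-\gamma k}$.*

*(a) Whenever the pool is settled at $a$, it has value $a$.*

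*(b) If it is pushed to $a$ throughout an interval of length $L$, it is settled at $a$ at the end of that interval.*

*Proof.* The drift of $X$ is within $\eta$ of $1-2X+(1-X)D$. Its martingale part has jumps of size $1/k$ with total intensity at most $26k$.

We use the following inequality (van de Geer 1995, Lemma 2.1). A martingale started at 0, with jumps bounded by $b$ and predictable variation at most $v$, reaches level $x$ with probability at most $\exp(-x^2/(2(v+bx)))$. Apply it with both signs and $x=\zeta/12$ on consecutive blocks of length $L$. Outside the stated exceptional event, every increment of the martingale over a time at most $L$ has absolute value at most $\zeta/4$. Every increment over a time $u$ then has absolute value at most $\zeta/4+\kappa u$.

A pool supported at 1 has drift at least $f(X)-2\kappa\ge\kappa$ on $[0.8,0.8+\zeta]$. Crossing this band downward in time $u$ would require a martingale increment of absolute value at least $\zeta-1/k+\kappa u$, which is impossible. The case $a=0$ is symmetric. This proves (a).

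A pool that is pushed to 1 and not firm at 1 has $X\le0.85$, so its drift exceeds 1. A pool that is pushed to 0 and not firm at 0 has $X\ge0.55$, so its drift is at most $-0.1+2\kappa\le-\kappa$. If either situation lasted for time $L$, then $X$ would move by at least $2-\zeta/4>1$. This proves (b). ∎

### EC.2.7 Proof of Proposition 2

**Step 1. Construction.** Take the network of Lemma 3. Write each set and reset circuit with its own two-input NAND gates, using at least one gate.

Fix integers $\ell\ge16/\varepsilon$ and $R\ge8\ell/\varepsilon$. Then fix $d_0$ so that $\xi=e^{-d_0/50}$ satisfies $48\xi\le\kappa$ and $R\xi\le1$. Let
$$B(x)=\mathbb P\bigl(\mathrm{Bin}(d_0,x)\ge0.7d_0\bigr).$$
Hoeffding's inequality gives $B\le\xi$ on $[0,0.6]$ and $B\ge1-\xi$ on $[0.8,1]$.

Let $s$ be the maximum of $8(q+6)$, the total number of gates and latches, and a sufficiently large constant. Put $k=s^2$ and $\eta=1/(8k)$. Create the following bits.

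- Each gate or latch $h$ gets a pool of size $k$. Write $B_h=B(X_h)$.
- Each latch $g$ also gets $s$ bits with $\alpha_v=1/s$ and no drive. Its *trigger* $Z_g$ is the atom stating that these bits all equal 1.
- The output set $O$ consists of $\ell$ further bits with $\alpha_v=1$.

The drives are as follows, where $\mathrm{set}_g$ and $\mathrm{reset}_g$ denote the output gates of those circuits.

| Bits | Drive |
|---|---|
| Gate with inputs $h,h'$ | $24(1-B_hB_{h'})$ |
| Latch $g$, when $Z_g$ is false | $24X_g^8$ |
| Latch $g$, when $Z_g$ is true | $24\bigl[B_{\mathrm{set}_g}+(1-B_{\mathrm{set}_g})(1-B_{\mathrm{reset}_g})X_g^8\bigr]$ |
| Output set | $R\,B_{g^*}$ |

Each drive is a constant times the probability that a Boolean function is true. Its arguments are at most one trigger and at most $2d_0+8$ bits sampled independently and uniformly from specified pools. Enumerating the samples and the satisfying assignments expresses the drive through polynomially many rules of width $2d_0+9$. The size of the system is polynomial.

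Suppose that the pools being read have values. Then a gate is pushed to the NAND of its inputs. A latch with a true trigger is pushed to 1 if its set and reset gates have values $(1,0)$, pushed to 0 if they have values $(0,1)$, and supported at both values if they have values $(0,0)$. A latch with a false trigger is always supported at both values.

**Step 2. A good event.** Put
$$H=2^{3s/2},\qquad H_1=2^{5s/4},\qquad W_0=16ks+1,\qquad W=W_0+sL .$$
We claim that the following hold on $[0,H]$ with probability $1-o(1)$ as $s\to\infty$, uniformly over perturbations and initial states.

- **(G1)** The conclusions of Lemma EC.1 hold for every pool.
- **(G2)** If $Z_g$ is false throughout an interval of length $W_0$, latch $g$ is firm at some time in that interval.
- **(G3)** From time $s^2$ on, two distinct triggers are never true at times within $W$ of each other.
- **(G4)** In every interval $I_i=[iH_1,(i+1)H_1]\subseteq[0,H]$, every trigger is true throughout some subinterval of length $L$.

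Property (G1) follows from a union bound, since $k=s^2$.

For (G2), suppose that $Z_g$ is false and the latch is not firm. Then $(X_g-x^*)f(X_g)\ge0$, and the pool jumps with intensity at least $k/2$. So $(X_g-x^*)^2\in[0,1]$ has drift at least $1/(2k)-2\eta=1/(4k)$. This situation therefore ends within expected time $4k$, given any history. By Markov's inequality and restarting, it lasts for time $16ks$ with probability at most $4^{-s}$. A union bound over latches and integer starting times gives (G2).

For (G3) and (G4), we equip each trigger bit with marks on an enlarged probability space. Let $\iota\in[1/s-\eta,1/s+\eta]$ be its flip intensity. Label a flip to value $a$ an $a$-mark with probability $(1/s-\eta)/\iota$, and a $*$-mark otherwise. Add marks without effect: marks of the current value at rate $1/s-\eta$, and $*$-marks at rate $1/s+\eta-\iota$.

The 0-, 1- and $*$-marks now have constant intensities $1/s-\eta$, $1/s-\eta$ and $2\eta$. Counting processes with constant intensities and no common jumps are independent Poisson processes, by Watanabe's theorem (Brémaud 1981). A bit changes only at its marks, and it equals $a$ after an $a$-mark.

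At any time $t\ge s^2$, the probability that a bit has no mark, or that its latest mark is not a 0-mark, is at most $\frac12(1+\frac1{8s})+e^{-2s}$. For large $s$, this happens to $s-1$ given bits with probability at most $4\cdot2^{-s}$. A trigger can be true during an interval only if this happens to all its bits at the start, or to the other $s-1$ bits at one of its marks. Its marks have total rate 2.

For an interval of length $2W$, this necessary event thus has probability at most $4(1+4W)2^{-s}$. These events are independent for distinct triggers. Covering $[s^2,H]$ by overlapping intervals of length $2W$ shows that (G3) fails with probability at most $H4^{-s}\,\mathrm{poly}(s)=o(1)$.

Now consider a window of length $s^2+L$. With probability at least
$$\Bigl[\tfrac12\bigl(1-\tfrac1{8s}\bigr)(1-e^{-2s})\Bigr]^se^{-2L}\ge\gamma2^{-s},$$
each bit of a given trigger ends the first $s^2$ time units with a 1-mark as its latest mark in the window, and no mark follows in the last $L$ time units. Disjoint windows are independent, and each $I_i$ contains $2^{5s/4}/\mathrm{poly}(s)$ of them. A union bound gives (G4).

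**Step 3. The pools execute the network.** Assume (G1)–(G4). Say that a *period of $g$* begins at a time $t\ge s^2+W$ if $Z_g$ is true at $t$ and all triggers were false on $[t-W,t)$. It lasts until the next period begins.

Suppose that some trigger is true at a time $t\ge s^2+W$. By (G3), the first later time at which a different trigger is true begins a period. Consequently only $Z_g$ can be true during a period of $g$. By (G4), the first period begins by time $2H_1$.

Consider the interval of length $W$ preceding a period. All latches are supported at both values there, so by (G2) they are settled after its first $W_0$ time units. By Lemma EC.1 and induction on depth, all gates are settled at their correct values by the end of the interval.

During a period of $g$, every other latch stays settled. So do the gates of $\mathrm{set}_g$ and $\mathrm{reset}_g$, because these circuits do not read $g$. If $g$ is not excited, it is supported at its value throughout and stays settled. If $g$ is excited, it is supported at the opposite value throughout, and it is pushed to that value whenever $Z_g$ is true. It therefore changes if $Z_g$ stays true for time $L$. In every case it has a value when the next period begins.

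Each period is thus a turn, and the turn is full if its trigger stays true for time $L$. By (G4), the turns meeting $I_i$ form a round for each $i\ge2$. No turn covers a whole interval $I_i$, because there are at least two latches. The rounds belonging to $I_2,I_4,\dots$ are therefore disjoint.

By Lemma 3, pool $g^*$ has the correct value throughout $[2^{q+6}H_1,H]$. The omitted part of $[0,H]$ has relative length at most $2^{-s/8}$. Apply this conclusion conditionally to consecutive blocks of length $H$. The upper limit $\chi$ of the expected fraction of time in which $g^*$ lacks the correct value is then $o(1)$. Take $s$ large enough that $\chi\le\min\{\varepsilon/2,\,2/R\}$.

**Step 4. The output.** The expected time average of the drift of a bounded process tends to zero. We apply this fact in each case.

If the word is not in $\mathcal L$, the correct value is 1, and the drift of $K$ is at most
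$$2\ell-\tfrac R2\,K\,\mathbf 1\{g^*\text{ has value }1\}.$$
Since $1-2^{-K}\le\min\{K,1\}$, every output value is at most $4\ell/R+\chi\le\varepsilon$.

If the word is in $\mathcal L$, the correct value is 0. Put $\varphi=2^{-K}$. Each one in $O$ flips with intensity at least $1/2$, which halves $\varphi$. Each zero flips with intensity at most 3 when $g^*$ has value 0, and at most $3+R$ otherwise, which doubles $\varphi$. Since $K\varphi\le1/2$, the drift of $\varphi$ is at most
$$3K\varphi-\tfrac14(\ell-K)\varphi+R\,\mathbf 1\{g^*\text{ lacks value }0\}\le2-\tfrac\ell4\varphi+R\,\mathbf 1\{g^*\text{ lacks value }0\}.$$
Every output value is therefore at least $1-(8+4R\chi)/\ell\ge1-\varepsilon$. ∎

### EC.2.8 Proof of Theorem 2

For hardness, apply Proposition 2 and then Proposition 1, each with accuracy $\varepsilon/2$.

For membership, run the algorithm of Lemma 1 with accuracy less than $1/2-\varepsilon$ and compare its estimate with $\hat r/2$. This randomized machine uses polynomial space and exponential time. Its acceptance probability can be approximated in deterministic polynomial space by recursively squaring its transition matrix, as in Savitch (1970). The recursion has polynomial depth, and each level retains polynomially many bits. ∎

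### EC.2.9 Proof of Corollary 1

Take the constant in Theorem 2 small enough relative to the promised accuracy. Comparing an informative estimate with a suitable fixed multiple of $\hat r$ then distinguishes the two cases.

This comparison is in P in part 1, and in $\mathrm P^{\mathrm{NP}}$ in part 3. In part 2 it is in NP or coNP, because MILP feasibility is in NP. Since PSPACE is closed under complement, either possibility gives NP = PSPACE. ∎

### EC.2.10 Proof of Theorem 3

Apply the construction of Proposition 1 to a single pool of size $k$ with drive $24X^8$, any one output bit, and a constant $\eta\le\kappa$. Then $k\le N\le\Lambda\le k^{O(1)}$.

Start the system with all bit units odd, or with all of them even. For large $k$, the pool is firm at 1 or at 0, respectively, after the first arrival. It is always supported at both values. By Lemma EC.1 with $H=e^{\gamma k/2}$, it keeps its value through the first $\Lambda_sH/2$ epochs with probability $1-o(1)$.

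Each epoch contains an arrival. With probability $1-o(1)$, at most $2\Lambda\exp(N^{\gamma_0})$ requests arrive by time $\exp(N^{\gamma_0})$. For a small enough $\gamma_0$, this is fewer than $\Lambda_sH/2$. At every time up to that horizon, the event $\{X\ge0.8\}$ thus has probability $1-o(1)$ from the first initial state and $o(1)$ from the second. ∎
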